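\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\mR}{\mathbb R}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\eps}{\varepsilon}

\title{Removing Structural Assumptions from\\ Coarse-to-fine Multiple Testing with Gaussian Nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coarse-to-fine tests gain power from structure in the set $A$ of false null hypotheses, but their error bounds can depend on that structure, for instance through the number of active cells. We remove this dependence from an arbitrary selection rule when the null statistics are Gaussian with known covariance, a setting that includes normal means and regression with a Gaussian design. With $O(N\log^2N)$ calls to the rule, where $N$ is the number of hypotheses, we obtain a procedure that controls the familywise error rate (FWER) in finite samples for every $A$. Suppose that, in a normal means problem whose correlation matrix has largest eigenvalue $\kappa$, the rule finds a signal of size $\mu_0$ while making at most $k$ false discoveries. The new procedure also finds it once the means are scaled up so that its size $\mu$ is large and
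\[
\mu^2\ge(1+\eps)\max\{\mu_0^2+2\log\max(k,\kappa),\ 2\log|A|\}.
\]
The additive correction thus counts the false survivors of the screening, whereas sample splitting counts all survivors. The terms in $k$ and $|A|$ cannot be reduced in general. For independent statistics and any family of supports of size $s\to\infty$, with nonzero means at least $\mu$, we determine the price of unconditional FWER control to first order: the critical $\mu^2$ is the larger of $\frac12\log s$ and the critical value when the structure is assumed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $(H_0(v),v\in V)$ be a family of $N=|V|\ge 2$ null hypotheses about the distribution of a data set $\bU$. Let $A$ be the set of \emph{active} indices, those for which $H_0(v)$ is false, and let $V_0=V\setminus A$. A procedure reports a set $\hat A(\bU)$ of discoveries. We want it to contain as much of $A$ as possible under the following constraint.

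\medskip\noindent
{\bf FWER:} The familywise error rate is $\FWER(\hat A)=\mP(\hat A\cap V_0\neq\emptyset)$. It is controlled at level $\alpha$ if it is at most $\alpha$ for every distribution in the model, and in particular for every $A$.

\medskip
Bonferroni's method achieves this by comparing each p-value with $\alpha/N$. For normal statistics it finds signals larger than about $\sqrt{2\log N}$. Much weaker signals can be found when $A$ has structure, as when the variants associated with a trait are concentrated in a few genes.

\medskip\noindent
{\bf Coarse-to-fine Testing:} Lahouel, Geman and Younes \cite{LGY} partition $V$ into cells of size at most $\nu$, and report $v$ when both $v$ and its cell pass a test. They prove that
\begin{equation}
\label{eq:lgy}
\FWER\le N\,p_{00}+\nu J\,p_0 .
\end{equation}
Here $p_{00}$ is the probability that an index of an inactive cell passes both tests, $p_0$ is the level of the individual test, and $J$ is the number of active cells. The thresholds must therefore be tuned to a bound on $J$, and the guarantee is lost if the bound is wrong. Their estimate of $J$ is asymptotic and supposes that every active cell passes a lenient test with probability one. They identify two difficulties. One is survivorship bias: the same noise that carries a cell through the screening inflates the statistics inside it. The other is the extension to overlapping cells.

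The same situation arises with any structure, whether it is a hierarchy, a network or a prior distribution. It is often easy to write down a rule that makes few errors \emph{if} the structure is present. The question is how much power must be given up to obtain a guarantee that holds whether or not it is present. We answer this for all rules at once, for Gaussian nulls with known and weak dependence.

Given a rule $R$, we audit it with decoys. We alter the data of one index in a way that would go unnoticed if the index were null, run $R$ again, and see whether it selects that index. Such an audit suffers from a survivorship bias of its own, since it may pass precisely on the data sets where $R$ errs. The key point is that a small amount of added noise removes this bias. After smoothing, the expected number of null indices that have a noticeable effect on \emph{any} given event is bounded independently of $N$. Applied to the event that the audit fails, this gives FWER control. Applied to the event that $R$ makes many errors, it shows that a good rule passes the audit.

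The main result is Theorem~\ref{th:main}. It has the following consequence for normal means whose correlation matrix has largest eigenvalue $\kappa$. If $R$ finds a signal of size $\mu_0$ with at most $k$ false discoveries, then the audited rule finds it when the means are scaled up so that its size $\mu$ is large and
\begin{equation}
\label{eq:formula}
\mu^2\ \ge\ (1+\eps)\max\{\mu_0^2+2\log\max(k,\kappa),\ 2\log|A|\}.
\end{equation}
The rule has to behave well only at the configuration under consideration. Thus, when $\log\max(k,\kappa)=o(\mu^2)$, a structural assumption can be dropped at the cost of a factor $1+\eps$ in sample size, for all signals above $\sqrt{2\log|A|}$. This is the Bonferroni threshold for a family of only $|A|$ hypotheses. For independent statistics and $s$ positive signals of size at least $\mu$, Theorem~\ref{th:exact} gives the exact first-order answer for every structure: the critical $\mu^2$ is $\max\{\mu_0^2,\frac12\log s\}$, where $\mu_0$ is the critical size when the structure is assumed.

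\medskip\noindent
{\bf Applications and Related Work:} Theorem~\ref{th:main} applies to the Gaussian regression model of \cite{LGY}, with unknown $J$ and with overlapping cells. It also applies to selectors whose guarantees have been proved only on a class of sparse vectors, such as the group-sparse classes studied in \cite{BMNT,LLZY}, and to Bayesian rules.

The standard way to validate an arbitrary rule is to split the data, run the rule on one part, and apply Bonferroni's method to the survivors on the other \cite{Cox,WR,RY}. If the rule keeps most of $A$, this requires $\mu^2\approx\mu_0^2+2\log(|A|+k)$. For small $k$ and $\kappa$ this is a sum where \eqref{eq:formula} has a maximum, and it can cost twice the sample size.

Several methods use structure while controlling the FWER. They include hierarchical and sequential rejection \cite{Mei,GS}, cross-weighting \cite{IH}, screening-based weights \cite{Screen} and interactive unmasking \cite{DRW}. Power-optimal procedures have been studied for exchangeable and block-structured problems \cite{RHPA,DH}. Knockoffs \cite{JS,RWC} and stability selection \cite{MB,SS} can be wrapped around general selectors. To our knowledge, none of these comes with a guarantee of retaining the discoveries of an arbitrary rule that is not itself valid.

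Our ingredients have been used before. Resampling one variable given the others is the conditional randomization test of \cite{CFJL}. It underlies conditional calibration \cite{FL}, and Luo, Fithian and Lei \cite{LFL} use it to estimate the false discovery rate of a selector. Their estimator is the closest precedent for our audit. Sign-flipped statistics serve as negative controls in \cite{BC}. Voting over perturbed runs comes from \cite{MB}, the stabilizing effect of randomization is exploited in \cite{CRK,SBW}, and counting pivotal coordinates is a classical device in percolation \cite{Russo}. What is new is the resulting transfer theorem and its sharp thresholds.

\medskip\noindent
{\bf Organization of the Paper:} Section~\ref{sec:frame} gives the framework and three lemmas on added noise. Section~\ref{sec:audit} defines the procedure and proves the main theorem. Section~\ref{sec:opt} derives the thresholds and their optimality. Section~\ref{sec:ctf} returns to cells, and the Discussion lists the limitations.

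\section{Gaussian framework}
\label{sec:frame}

\subsection{Notation}

The data are $\bU=(\bX,\bY)$, where $\bX\in\mR^d$ and $\bY$ takes values in any measurable space. Each $v\in V$ comes with a known nonzero orthogonal projection $P_v$ of $\mR^d$. The null hypothesis is
\begin{quote}
$H_0(v)$: $P_v\bX$ is a standard Gaussian vector of the range of $P_v$, and is independent of $(\bX-P_v\bX,\bY)$.
\end{quote}
Nothing else is assumed about the distribution of $\bU$. Dependence between the hypotheses is measured by the operator norm
\[
\kappa=\Big\|\sum_{v\in V}P_v\Big\|\in[1,N].
\]
We use three operations on a point $u=(x,y)$. In each, $Z$ is a fresh standard Gaussian vector of $\mR^d$.
\begin{itemize}
\item \emph{Resampling} $v$ gives $(x-P_vx+P_vZ,\,y)$. We write $E_vh(u)$ for the expectation of a function $h$ at this random point.
\item \emph{Reflecting} $v$ gives $(x-2P_vx,\,y)$.
\item \emph{Diluting} by $c\ge1$ gives $D_cu=(c^{-1/2}x+(1-1/c)^{1/2}Z,\,y)$. We write $\T_ch(u)=\mE\,h(D_cu)$.
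\end{itemize}
We choose one of the first two operations, once and for all, and call its result the \emph{decoy} $u^v$.

The following facts are immediate from the definitions. We have $\T_c\T_{c'}=\T_{cc'}$ and $E_v\T_c=\T_cE_v$, and $(D_cu)^v$ has the same distribution as $D_c(u^v)$. If $H_0(v)$ holds for $\bU$, then it holds for $D_c\bU$, the pair $(\bU,\bU^v)$ is exchangeable, and $\mE\,E_vh(\bU)=\mE\,h(\bU)$.

Finally, we fix any conditional p-values, that is, functions $p_v$ such that
\begin{equation}
\label{eq:pval}
E_v\one_{\{p_v\le t\}}(u)\le t\qquad\text{for all $u$ and all $t\in[0,1]$.}
\end{equation}

\subsection{Three models}
\label{sec:models}

\emph{Normal means.} Let $z\sim\mathcal N(\theta,\Sigma)$, where $\Sigma$ is a known invertible correlation matrix. Take $\bX=\Sigma^{-1/2}z$, and let $P_v$ project on the unit vector $\Sigma^{1/2}e_v$. Then $H_0(v)$ says that $\theta_v=0$, and $\kappa$ is the largest eigenvalue of $\Sigma$. Dilution replaces $\theta$ by $\theta/\sqrt c$, so it divides the sample size by $c$. With $\bar\Phi$ the standard normal tail function, both $\bar\Phi(z_v)$ and $2\bar\Phi(|z_v|)$ satisfy \eqref{eq:pval}.

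\medskip\noindent
\emph{Regression.} Let $(Y^i,X^i)$, $i=1,\dots,n$, be i.i.d., with $X^i\sim\mathcal N(0,\Sigma)$ in $\mR^V$ and $\Sigma$ known and invertible. The distribution of $Y$ given $X$ is arbitrary, and $n$ may be much smaller than $N$. Let $\bX$ collect the vectors $\Sigma^{-1/2}X^i$, and let $P_v$ project each of them on $\Sigma^{-1/2}e_v$. Then $H_0(v)$ says that $Y$ and $X_v$ are independent given the other predictors. The constant $\kappa$ is the largest eigenvalue of $\Sigma^{-1}$ rescaled to have unit diagonal. In the Gaussian linear model of \cite{LGY} the predictors are independent, so $\kappa=1$. Dilution gives the same model with every effect size $a_v^2\sigma_v^2/\sigma_Y^2$ divided by $c$.

\medskip\noindent
\emph{Non-parametric model.} Suppose that the null hypothesis for a real predictor says that the distribution of the data is unchanged when its $n$ values alone are permuted. For each predictor, draw $n$ standard Gaussian variables and arrange them in the same order as its values, breaking ties at random. Let $\bX$ collect these vectors, and let $\bY$ contain the response and the sorted values of all predictors. The data can be reconstructed from $(\bX,\bY)$, and the framework applies with $\kappa=1$. Here dilution perturbs the ranks.

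\subsection{Effects of added noise}

We use two classical facts about the standard Gaussian measure in any dimension. The Poincar\'e inequality states that $\mathrm{Var}(f)\le\mE|\nabla f|^2$ \cite{BGL}. Nelson's theorem states that the operator $Tf(\xi)=\mE f(\rho\xi+\sqrt{1-\rho^2}Z)$ satisfies $\|Tf\|_q\le\|f\|_{1+\rho^2(q-1)}$ for $q>1$ \cite{Nelson}.

The first lemma says that a smoothed event is sensitive to few null indices.

\begin{lemma}
\label{lem:stable}
Let $c>1$, $\eta>0$ and $F=\T_ch$, where $h$ takes values in $[0,1]$. If $H_0(v)$ holds for $\bU$ for all $v\in V_0$, then
\[
\sum_{v\in V_0}\mP\big(|F(\bU^v)-F(\bU)|\ge\eta\big)\le\frac{\kappa}{(c-1)\eta^2}.
\]
\end{lemma}

\begin{proof}
Differentiating the Gaussian density gives $\nabla_xF(u)=(c-1)^{-1/2}\,\mE[(h(D_cu)-\frac12)Z]$, where $Z$ is the noise used in $D_cu$. The Cauchy--Schwarz inequality in each direction yields $|\nabla_xF|^2\le1/(4(c-1))$.

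For $v\in V_0$, the variables $F(\bU)$ and $F(\bU^v)$ have the same conditional distribution given $(\bX-P_v\bX,\bY)$. Their mean squared difference is therefore at most four times the mean conditional variance. By the Poincar\'e inequality,
\[
\sum_{v\in V_0}\mE\big(F(\bU^v)-F(\bU)\big)^2\le4\sum_{v\in V_0}\mE|P_v\nabla_xF(\bU)|^2\le4\kappa\,\mE|\nabla_xF(\bU)|^2\le\frac{\kappa}{c-1}.
\]
Markov's inequality completes the proof.
\end{proof}

The second lemma exchanges a null index with its decoy.

\begin{lemma}
\label{lem:swap}
Let $h,h'$ take values in $[0,1]$, let $H_0(v)$ hold for $\bU$, and put $\tilde\bU=D_c\bU$. Then
\[
\mE\big(\T_ch(\bU)-\T_ch'(\bU^v)\big)_+\le\mE\big[h(\tilde\bU^v)\,(1-h'(\tilde\bU))\big].
\]
\end{lemma}

\begin{proof}
Dilute $\bU$ and $\bU^v$ with noise vectors that agree on the kernel of $P_v$. On the range of $P_v$, take them independent if the decoy is resampled and opposite if it is reflected. In both cases the resulting pair is distributed as $(\tilde\bU,\tilde\bU^v)$. By Jensen's inequality, the left-hand side is at most $\mE(h(\tilde\bU)-h'(\tilde\bU^v))_+$. Now use $(a-a')_+\le a(1-a')$ for $a,a'\in[0,1]$, and the exchangeability of $(\tilde\bU,\tilde\bU^v)$.
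\end{proof}

The third lemma says that a rare null event seldom persists under added noise.

\begin{lemma}
\label{lem:gain}
Let $b,q>1$ and $\eta>0$, and define $\gamma'>0$ by
\begin{equation}
\label{eq:gammaprime}
1+\gamma'=\frac{q}{1+(q-1)/b}.
\end{equation}
If $H_0(v)$ holds for $\bU$ and the set $B$ satisfies $E_v\one_B\le\tau$ everywhere, then
\[
\mP\big(\T_b\one_B(\bU)\ge\eta\big)\le\eta^{-q}\,\tau^{\gamma'}\,\mP(D_b\bU\in B).
\]
\end{lemma}

\begin{proof}
Fix $(x-P_vx,y)$. For $\xi$ in the range of $P_v$, let $h(\xi)$ be the probability that $D_bu$ lies in $B$ after its $P_v$-component has been replaced by $\xi$. Then $\T_b\one_B(u)=Th(P_vx)$ with $\rho^2=1/b$, and the Gaussian mean of $h$ is $\bar h=\T_bE_v\one_B(u)\le\tau$. Since $0\le h\le1$, Nelson's theorem gives
\[
E_v\big[(\T_b\one_B)^q\big](u)\le\|h\|_{1+(q-1)/b}^q\le\bar h^{1+\gamma'}\le\tau^{\gamma'}\,\T_bE_v\one_B(u).
\]
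Take expectations at $u=\bU$. As $H_0(v)$ holds for $\bU$ and for $D_b\bU$, we get $\mE(\T_b\one_B(\bU))^q\le\tau^{\gamma'}\mP(D_b\bU\in B)$. The result follows from Markov's inequality.
\end{proof}

\section{Auditing a selection rule}
\label{sec:audit}

\subsection{Main result}

A \emph{rule} is any measurable, possibly randomized, map $u\mapsto R(u)\subset V$. Write
\[
R_t(u)=\{v\in R(u):p_v(u)\le t\}.
\]
Fix $C>1$. We compare our procedure, run on $\bU$, with the rule run on the weaker data $\bU'=D_C\bU$. The audit can be disturbed by active indices whose decoys look significant. Their expected number is
\[
L(t)=\sum_{v\in A}\mP\big(p_v((\bU')^v)\le t\big).
\]
For resampled decoys, \eqref{eq:pval} gives $L(t)\le|A|\,t$.

\begin{theorem}
\label{th:main}
Let $C>1$, $0<\gamma<C-1$ and $\alpha,\delta\in(0,1)$. There is an integer $j_0$, depending only on these four numbers, with the following property. In the framework of Section~\ref{sec:frame}, for every rule $R$ and every distribution of $\bU$, the procedure $\hat A$ defined below satisfies:
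\begin{enumerate}
\item[(a)] $\FWER(\hat A)\le\mE|\hat A\cap V_0|\le\alpha$.
\item[(b)] Let $t=e^{-j}$ for an integer $j\ge j_0$, and suppose that $\kappa\le t^{-\gamma}$ and $L(t)\le t^{-\gamma}$. Then, for every $S\subset V$,
\begin{equation}
\label{eq:power}
\mP\big(S\subset\hat A(\bU)\big)\ \ge\ \mP\big(S\subset R_t(\bU')\big)-\mP\big(|R(\bU')\cap V_0|>t^{-\gamma}\big)-\delta.
\end{equation}
\end{enumerate}
The procedure does not depend on $t$ or $A$. It evaluates $R$ and the p-values at $O(N\log^2N)$ points, with a constant depending only on $C,\gamma,\alpha,\delta$. For fixed $C,\gamma,\delta$, we have $j_0=O(1+\log(1/\alpha))$.
\end{theorem}

Part (a) requires nothing of $R$, $A$ or $\kappa$. With resampled decoys, the condition on $L(t)$ in (b) holds as soon as $|A|\le t^{-1-\gamma}$. Taking $S=\{v\}$ compares individual detection rates, and taking $S=A$ compares the probabilities of finding every active index. Since \eqref{eq:power} is linear in the distribution, it can be averaged over any prior supported on distributions that satisfy the conditions of (b). A Bayesian rule therefore needs to make few errors only on average over its prior.

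\subsection{The procedure}

Choose $\zeta\in(0,1]$ so small that, with $c=1+\zeta$ and $b=C/c^2$, we have $b>1+\gamma$. The right-hand side of \eqref{eq:gammaprime} tends to $b$ as $q\to\infty$, so we can choose $q$ such that $\gamma'>\gamma$. Put
\[
\eta=\delta/10,\qquad\Lambda=2\zeta^{-1}\eta^{-q-4-2\gamma'},
\]
and let $j_0$ be the least positive integer such that
\begin{equation}
\label{eq:j0}
\Lambda\sum_{j\ge j_0}e^{-(\gamma'-\gamma)j}\le\alpha/2 .
\end{equation}
Let $j_1$ be the least $j\ge j_0$ with $e^{\gamma j}\ge N$, and set
\[
\mathcal J=\{j:\ j_0\le j\le j_1,\ e^{\gamma j}\ge\kappa\},\qquad
m=\big\lceil2\eta^{-2}\log(2N|\mathcal J|/\alpha)\big\rceil .
\]
Note that $j_1\in\mathcal J$. Draw a single number $\lambda$ uniformly from $[\eta,1+\eta]$. All other random choices are made afresh each time they are needed.

For each $j\in\mathcal J$, put $t=e^{-j}$, $K=t^{-\gamma}$ and $r=\zeta\eta^3/K$, and define a set $\hat A_j$ as follows.
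\begin{enumerate}
\item \emph{Stabilized rule.} To compute $Q(u)$, draw $m$ independent copies of $R_t(D_cu)$ and keep the indices that appear in at least $\lambda m$ of them.
\item \emph{Audit.} To audit $u$, draw $M=\lfloor rN\rfloor$ indices independently and uniformly from $V$. For each index $v$ drawn, compute $Q(u^v)$. Raise an \emph{alarm} if $v\in Q(u^v)$ in at least one of these trials.
\item \emph{Vote.} Draw $m$ conditionally independent copies $u_1,\dots,u_m$ of $D_{cb}\bU$. Compute $Q(u_i)$ and audit $u_i$ for each $i$. Put $v$ in $\hat A_j$ if
\[
\#\{i:v\in Q(u_i)\}-\#\{i:\text{the audit of $u_i$ raises an alarm}\}\ \ge\ 4\eta m.
\]
\end{enumerate}
The output is $\hat A=\bigcup_{j\in\mathcal J}\hat A_j$.

Level $j$ calls $R_t$ exactly $m^2(M+1)$ times, and $M\le Ne^{-\gamma j}$. Since $|\mathcal J|$ and $m$ are $O(\log N)$, the stated cost follows. The bound on $j_0$ follows from \eqref{eq:j0}.

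\begin{remark}[An audit without noise fails]
Take independent statistics, all null, and $t=N^{-2/3}$. Let $R$ report $\{v:p_v\le t\}$ when this set has even size, and nothing otherwise. About half of the time it makes about $N^{1/3}$ false discoveries. On those data sets a resampled decoy outside the list can never be selected, because entering the list changes the parity. The expected number of selected decoys, over all $v$, is then about $N^{-1/3}$. An unsmoothed audit would approve this rule just when it is wrong.
\end{remark}

In the proofs we fix a level $j\in\mathcal J$ and write $\bU_1=D_b\bU$ and $\bU_2=D_c\bU_1$, so that $D_c\bU_2$ is distributed as $\bU'$. For a given $\lambda$, define
\[
f_v(u)=\mP(v\in R_t(D_cu)),\qquad\phi_v(u)=\mP(v\in Q(u)),\qquad W(u)=\sum_{v\in V}\mE\,\phi_v(u^v).
\]
Markov's inequality and $\lambda\ge\eta$ give $\phi_v\le f_v/\eta$. Together with \eqref{eq:pval} and $E_v\T_c=\T_cE_v$, this yields
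\begin{equation}
\label{eq:phi}
\phi_v\le\eta^{-1}\T_c\one_{\{p_v\le t\}},\qquad E_v\phi_v\le t/\eta .
\end{equation}
The probability of an alarm at $u$ is $\psi(u)=1-(1-W(u)/N)^M$. Since $a(1-a)^M\le1/(M+1)$ for $a\in[0,1]$,
\begin{equation}
\label{eq:psi}
\psi\le rW,\qquad W(1-\psi)\le1/r .
\end{equation}

\subsection{Control of the FWER}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
We condition on $\lambda$. Given $\bU$, the vote for $v$ is a sum of $m$ i.i.d.\ variables in $[-1,1]$ with mean $\Delta_v(\bU)$, where $\Delta_v=\T_b\T_c(\phi_v-\psi)$. By Hoeffding's inequality,
\begin{equation}
\label{eq:a1}
\mP(v\in\hat A_j)\le\mP(\Delta_v(\bU)\ge3\eta)+e^{-m\eta^2/2}.
\end{equation}

Let $B_v=\{u:\T_c\phi_v(u)-\T_c\psi(u)\ge2\eta\}$. Since $\T_c(\phi_v-\psi)\le2\eta+\one_{B_v}$, the inequality $\Delta_v\ge3\eta$ implies $\T_b\one_{B_v}\ge\eta$. Also $\one_{B_v}\le\eta^{-1}\T_c\phi_v$, so that $E_v\one_{B_v}\le t/\eta^2$ by \eqref{eq:phi}. For $v\in V_0$, Lemma~\ref{lem:gain} therefore gives
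\begin{equation}
\label{eq:a2}
\mP(\Delta_v(\bU)\ge3\eta)\le\eta^{-q-2\gamma'}\,t^{\gamma'}\,\mP(\bU_1\in B_v).
\end{equation}

We now bound the sum of the probabilities on the right. If $\bU_1\in B_v$, then
\[
\T_c\psi(\bU_1^v)-\T_c\psi(\bU_1)\ge\eta\qquad\text{or}\qquad\T_c\phi_v(\bU_1)-\T_c\psi(\bU_1^v)\ge\eta .
\]
By Lemma~\ref{lem:stable}, the probabilities of the first event sum to at most $\kappa/(\zeta\eta^2)$ over $v\in V_0$. By Markov's inequality, Lemma~\ref{lem:swap} and \eqref{eq:psi}, those of the second event sum to at most
\[
\frac1\eta\sum_{v\in V_0}\mE\big[\phi_v(\bU_2^v)(1-\psi(\bU_2))\big]\le\frac1\eta\,\mE\big[W(\bU_2)(1-\psi(\bU_2))\big]\le\frac1{\eta r}=\frac K{\zeta\eta^4}.
\]
As $\kappa\le K$ for $j\in\mathcal J$, we obtain
\begin{equation}
\label{eq:a3}
\sum_{v\in V_0}\mP(\bU_1\in B_v)\le\frac{2K}{\zeta\eta^4}.
\end{equation}
Combining \eqref{eq:a1}, \eqref{eq:a2} and \eqref{eq:a3} with the choice of $m$ gives
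\[
\mE|\hat A_j\cap V_0|\le\Lambda\,e^{-(\gamma'-\gamma)j}+\frac{\alpha}{2|\mathcal J|}.
\]
Summing over $j\in\mathcal J$ and using \eqref{eq:j0} proves (a).
\end{proof}

\subsection{Power}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
We may assume that $j\le j_1$. Indeed, at level $j_1$ we have $K\ge N$, so both conditions of (b) hold and the second probability on the right of \eqref{eq:power} vanishes. As $R_t$ decreases with $t$, the inequality at level $j_1$ implies it for all larger $j$. The condition on $\kappa$ now means that $j\in\mathcal J$, and we prove \eqref{eq:power} for $\hat A_j$. Expectations in this proof include $\lambda$. Put
\[
\pi=\mP(S\subset R_t(\bU')),\qquad\chi(u)=\mP\big(|R(D_cu)\cap V_0|>K\big),\qquad\bar\chi=\mE\chi(\bU_2),
\]
so that the right-hand side of \eqref{eq:power} is $\pi-\bar\chi-\delta$.

We first show that stabilization keeps $S$. In the computation of $Q(\bU_2)$, let $\hat\pi$ be the fraction of the $m$ copies that contain $S$. Then $S\subset Q(\bU_2)$ whenever $\lambda\le\hat\pi$. Since $\hat\pi$ is independent of $\lambda$ and has mean $\pi$,
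\begin{equation}
\label{eq:b1}
\mP(S\subset Q(\bU_2))\ge\pi-\eta .
\end{equation}

We next show that alarms are rare. Let $\mathcal G$ be the event $\chi(\bU_2)\le\lambda-3\eta$, so that $\mP(\mathcal G^c)\le\bar\chi+2\eta$. Hoeffding's inequality and the choice of $m$ give $\phi_v\le\one_{\{f_v\ge\lambda-\eta\}}+1/N$. For $v\in V_0$, the points $\bU_2^v$ and $\bU_2$ have the same distribution, and hence
\begin{align*}
\mE\big[\one_{\mathcal G}\,\phi_v(\bU_2^v)\big]&\le\mP\big(f_v(\bU_2^v)-\chi(\bU_2)\ge2\eta\big)+1/N\\
&\le\mP\big(\chi(\bU_2^v)-\chi(\bU_2)\ge\eta\big)+\mP\big(f_v(\bU_2)-\chi(\bU_2)\ge\eta\big)+1/N .
\end{align*}
The function $\chi$ has the form $\T_ch$ with $0\le h\le1$. By Lemma~\ref{lem:stable}, the first terms sum to at most $\kappa/(\zeta\eta^2)$. For every $u$,
\[
\sum_{v\in V_0}\big(f_v(u)-\chi(u)\big)_+\le\sum_{v\in V_0}\mP\big(v\in R(D_cu),\ |R(D_cu)\cap V_0|\le K\big)\le K,
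\]
where the two conditions refer to the same run of $R$. So the second terms sum to at most $K/\eta$. For the active indices, \eqref{eq:phi} and the commutation of decoys with dilution give $\sum_{v\in A}\mE\phi_v(\bU_2^v)\le L(t)/\eta$. Since $1$, $\kappa$ and $L(t)$ are all at most $K$, and $\eta\le1/10$,
\[
\mE\big[\one_{\mathcal G}W(\bU_2)\big]\le\frac{\kappa}{\zeta\eta^2}+\frac K\eta+1+\frac{L(t)}\eta\le\frac{2K}{\zeta\eta^2}.
\]
By \eqref{eq:psi} and the choice of $r$,
\begin{equation}
\label{eq:b2}
\mE\psi(\bU_2)\le\mP(\mathcal G^c)+r\,\mE\big[\one_{\mathcal G}W(\bU_2)\big]\le\bar\chi+4\eta .
\end{equation}

Finally, consider the vote. Let $H$ be the fraction of $i$ such that $S\subset Q(u_i)$, minus the fraction of audits that raise an alarm. If $H\ge4\eta$, then $S\subset\hat A_j$. Since $H\le1$, \eqref{eq:b1} and \eqref{eq:b2} give
\[
\mP(S\subset\hat A_j)\ge\mE H-4\eta\ge\pi-\bar\chi-9\eta,
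\]
which proves \eqref{eq:power}.
\end{proof}

\section{Optimal thresholds}
\label{sec:opt}

In this section we work in the normal means model, and $\mP_\theta$ denotes probability when $z\sim\mathcal N(\theta,\Sigma)$. We write $\theta=\mu\beta$, where $\beta$ gives the shape of the signal and $\mu>0$ its strength.

\subsection{Arbitrary means}

The precise form of \eqref{eq:formula} is as follows.

\begin{corollary}
\label{cor:means}
For $\eps,\alpha,\delta\in(0,1)$ there is a number $\mu_*$, depending only on them, with the following property. Let $R$ be any rule, let $\mu_0>0$ and $k\ge0$, and let $\mu\ge\mu_*$ satisfy
\[
\mu^2\ge(1+\eps)\big(\mu_0^2+2\log\max(k,\kappa)\big).
\]
There is a procedure $\hat A$ whose FWER is at most $\alpha$ for all $\theta\in\mR^V$, and such that
\[
\mP_{\mu\beta}(v\in\hat A)\ge\mP_{\mu_0\beta}(v\in R)-\mP_{\mu_0\beta}(|R\cap V_0|>k)-\delta
\]
whenever $|\beta_v|\ge1$ and the support $A$ of $\beta$ satisfies $\mu^2\ge2(1+\eps)\log|A|$.
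\end{corollary}

\begin{proof}
Let $\bar\mu^2=\mu^2/(1+\eps)$ and $\ell=2\log\max(k,\kappa)$, so that $0\le\ell\le\bar\mu^2-\mu_0^2$. Choose $C$ so that $1/C$ is a multiple of $\eps/(4+4\eps)$ and
\[
\mu_1^2:=\mu^2/C\in\big[\bar\mu^2-\ell+\eps\bar\mu^2/4,\ \bar\mu^2-\ell+\eps\bar\mu^2/2\big].
\]
This is possible because the interval has length $\mu^2\eps/(4+4\eps)$. We have $\mu_0\le\mu_1<\mu$, and $C$ belongs to a finite set that depends only on $\eps$. Put
\[
\omega=(1+\eps/2)^{-1/2},\qquad\gamma=\omega(C-1),\qquad j=\lceil\omega\mu_1^2/2\rceil,\qquad t=e^{-j}.
\]
Then
\[
2\gamma j\ge\omega^2(\mu^2-\mu_1^2)\ge\omega^2(\ell+\eps\bar\mu^2/2)\ge\ell,\qquad
2(1+\gamma)j\ge\omega^2\mu^2\ge\bar\mu^2\ge2\log|A| .
\]
Thus $\max(k,\kappa)\le t^{-\gamma}$ and $|A|\le t^{-1-\gamma}$.

Apply Theorem~\ref{th:main}, with $\delta/2$, resampled decoys and two-sided p-values, to the rule that dilutes its input by $\mu_1^2/\mu_0^2$ and then runs $R$. If $\mu_*$ is large, then $j\ge j_0$ for each of the finitely many values of $C$. Moreover $p_v\le e^{-z_v^2/2}$ and $\omega<1$, so $\mP_{\mu_1\beta}(p_v>t)\le\delta/2$ for large $\mu_*$. The result follows from \eqref{eq:power} with $S=\{v\}$.
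\end{proof}

Sharpness follows from a classical detection bound \cite{Ingster}, whose short proof we include.

\begin{proposition}
\label{prop:lower}
Let $\Sigma=I$, $N\to\infty$ and $\mu^2\le(2-\eps)\log N$ for a fixed $\eps>0$. Let $\theta^{(v)}$ have $v$th coordinate $\mu$, and let its other coordinates be either (i) all $0$, or (ii) all $1/N$. Every procedure that controls the FWER at level $\alpha$ satisfies
\[
\min_v\ \mP_{\theta^{(v)}}(v\in\hat A)\le\alpha+o(1).
\]
\end{proposition}

\begin{proof}
The distributions in (i) and (ii) are within $N^{-1/2}$ in total variation, so we consider (i). Fix $w>0$ and let $H=N^{-1}\sum_ve^{\mu z_v-\mu^2/2}\one_{\{z_v\le\mu+w\}}$. Under $\theta=0$, this variable has mean at most $1$ and variance at most $e^{\mu^2/2+\mu w}/N=o(1)$. Hence
\[
\frac1N\sum_v\mP_{\theta^{(v)}}(v\in\hat A)\le\bar\Phi(w)+\mE_0\big[H\one_{\{\hat A\ne\emptyset\}}\big]\le\bar\Phi(w)+\alpha+o(1).
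\]
Now let $w\to\infty$.
\end{proof}

Consider the rule $R=\{v:p_v\le t\}$ with $t=N^{-\rho}$ and $0<\rho<1$. It finds signals with $\mu_0^2\sim2\rho\log N$. In case (i) we have $|A|=1$ and can take $\log k\sim(1-\rho)\log N$, so the first term of \eqref{eq:formula} is asymptotic to $2\log N$. In case (ii) there are no false discoveries, and the second term is $2\log N$. Neither term can therefore be reduced.

The same examples show that the range of $\gamma$ in Theorem~\ref{th:main} cannot be extended beyond $C-1$ by any procedure. Given $\gamma>C-1$, choose $C<C_1<C_2<1+\gamma$, and let $t\to0$ with $N=\lceil t^{-C_2}\rceil$ and $\mu^2=2C_1\log(1/t)$. In both cases $|A|\le t^{-1-\gamma}$ and the right-hand side of \eqref{eq:power} tends to $1-\delta$ for $S=\{v\}$. For some $v$, however, the left-hand side is at most $\alpha+o(1)$.

\subsection{The exact price for positive signals}

Case (ii) uses very weak active coordinates. When these are excluded and the signals are positive, reflected decoys do better, and the resulting bound is tight for every structure.

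Let $\Sigma=I$, and consider a sequence of problems with $s\to\infty$. A \emph{structure} is any set $\mathcal B$ of nonzero vectors $\beta\in[0,\infty)^V$ such that
\begin{itemize}
\item each $\beta\in\mathcal B$ has at most $s$ nonzero coordinates, all of them at least $1$;
\item $\mathcal B$ contains the indicator of some set of size $s$.
\end{itemize}
For example, $\mathcal B$ may consist of the indicators of any nonempty family of sets of size $s$. Say that a sequence of strengths $\mu$ is \emph{attainable with the assumption} if there are procedures such that
\[
\inf_{\beta\in\mathcal B}\mE_{\mu\beta}\frac{|\hat A\cap A|}{|A|}\to1
\qquad\text{and}\qquad
\sup_{\beta\in\mathcal B}\mP_{\mu\beta}(\hat A\cap V_0\neq\emptyset)\to0 .
\]
Say that it is \emph{attainable without the assumption} if the same holds with the FWER tending to zero uniformly over all $\theta\in\mR^V$. The second property clearly implies the first.

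\begin{theorem}
\label{th:exact}
For every sequence of structures and every fixed $\eps>0$, the following hold.
\begin{enumerate}
\item[(a)] If $\mu_0$ is attainable with the assumption and $\mu^2\ge(1+\eps)\max\{\mu_0^2,\frac12\log s\}$, then $\mu$ is attainable without it.
\item[(b)] If $\mu^2\le(\frac12-\eps)\log s$, then every procedure with FWER at most $\alpha$ on $\mR^V$ satisfies $\inf_{\beta\in\mathcal B}\mE_{\mu\beta}|\hat A\cap A|/|A|\le\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $C=1+\eps$, $\gamma=\eps/2$ and $\mu_1=\mu/\sqrt C$. Then $\mu_1\to\infty$ and $s\le e^{2\mu_1^2}$. Since $\mu_1\ge\mu_0$, dilution shows that $\mu_1$ is attainable with the assumption. Let $R$ be the corresponding rule, and apply Theorem~\ref{th:main} to it with reflected decoys and $p_v=\bar\Phi(z_v)$.

Fix $\omega\in(0,1)$ with $4\omega\le\gamma(1-\omega)^2$, and take $t=e^{-j}$ with $j=\lceil(1-\omega)^2\mu_1^2/2\rceil$. The quantile $z_t=\bar\Phi^{-1}(t)$ equals $(1-\omega+o(1))\mu_1$. Hence $\mP_{\mu_1\beta}(p_v\le t)\to1$, uniformly over $\beta\in\mathcal B$ and $v\in A$. A reflected coordinate has p-value at most $t$ only if $z_v\le-z_t$. For all large $s$, therefore,
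\[
L(t)\le s\,\bar\Phi(z_t+\mu_1)\le\exp\Big(2\mu_1^2-\tfrac12(2-\omega+o(1))^2\mu_1^2\Big)\le e^{2\omega\mu_1^2}\le t^{-\gamma}.
\]
Also $\kappa=1$, and eventually $j\ge j_0$. Averaging \eqref{eq:power} over $S=\{v\}$, $v\in A$, shows that the expected fraction of $A$ discovered is at least $1-\delta-o(1)$, uniformly over $\mathcal B$. The FWER is at most $\alpha$ on $\mR^V$. This holds for all fixed $\alpha$ and $\delta$, so we may let both tend to zero slowly enough.

(b) Take $\beta=\one_{A_0}\in\mathcal B$ with $|A_0|=s$. Let $\tilde\mP$ be the mixture in which each coordinate of $\mu\beta$ in $A_0$ is independently set to zero with probability $a=s^{-3/4}$. The chi-square divergence of the distribution of $z$ under $\tilde\mP$ from $\mP_{\mu\beta}$ is
\[
\big(1+a^2(e^{\mu^2}-1)\big)^s-1\le\exp(s^{-\eps})-1\to0,
\]
so the two are close in total variation. (This is the usual computation for sparse mixtures \cite{Ingster,DJ}.)

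Fix $w,\omega>0$. Under $\tilde\mP$ and given $z$, the indices of $A_0$ are null independently. Index $v$ is null with probability
\[
\frac{a\,e^{\mu^2/2-\mu z_v}}{1-a+a\,e^{\mu^2/2-\mu z_v}},
\]
which is at least $a'=a\,e^{-\mu^2/2-\mu w}$ when $z_v\le\mu+w$. Note that $sa'\ge s^{\eps/2}e^{-w\sqrt{\log s}}\to\infty$.

Let $\mathcal E$ be the event that $\hat A$ contains at least $\omega s$ indices of $A_0$ with $z_v\le\mu+w$. FWER control gives $\alpha\ge\tilde\mP(\mathcal E)(1-e^{-\omega sa'})$, and hence $\mP_{\mu\beta}(\mathcal E)\le\alpha+o(1)$. It follows that
\[
\mE_{\mu\beta}|\hat A\cap A_0|/s\le\alpha+\omega+\bar\Phi(w)+o(1).
\]
Letting $\omega\to0$ and $w\to\infty$ completes the proof.
\end{proof}

Thus, to first order, the price of unconditional FWER control depends on the structure only through its critical strength $\mu_0$ and the number $s$.

\section{Application to coarse-to-fine rules}
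\label{sec:ctf}

Let $G$ be a family of cells that cover $V$, possibly with overlaps, each of size at most $\nu$. Given rejection regions $\Gamma_g$ and $\Gamma_v$, consider the rule
\[
R(u)=\{v:\ u\in\Gamma_v\cap\Gamma_g\text{ for some cell }g\ni v\}.
\]
For a partition this is the rule of \cite{LGY}. Let $J$ be the true number of cells that meet $A$. Let $p_0$ bound $\mP(\bU'\in\Gamma_v)$ for null $v$, and let $p_{00}$ bound $\mP(\bU'\in\Gamma_v\cap\Gamma_g)$ for inactive $g$ and $v\in g$. The analogue of \eqref{eq:lgy} is
\[
\Psi=p_{00}\sum_{g\in G}|g|+\nu Jp_0 .
\]

\begin{corollary}
\label{cor:ctf}
In each model of Section~\ref{sec:models}, let $\hat A$ be the procedure of Theorem~\ref{th:main} for this rule, with resampled decoys. Its FWER is at most $\alpha$, whatever the regions and whatever $J$. If $t=e^{-j}$ with $j\ge j_0$, $\kappa\le t^{-\gamma}$ and $|A|\le t^{-1-\gamma}$, then for every $v$
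\[
\mP(v\in\hat A(\bU))\ge\mP(v\in R_t(\bU'))-t^\gamma\Psi-\delta .
\]
\end{corollary}

\begin{proof}
A false discovery either lies in an active cell or is selected through an inactive one. Hence $\mE|R(\bU')\cap V_0|\le\Psi$. Apply Markov's inequality in \eqref{eq:power}.
\end{proof}

Suppose that $\kappa=1$ and $\Gamma_v=\{p_v\le t\}$ with $t=e^{-j}$, $j\ge j_0$, and take $p_0=t$. If the thresholds would have been justified by the bound $\Psi\le\alpha$, then $|A|\le\nu J\le1/t$ and $R_t=R$. All conditions of the corollary then hold. The audited rule has the power of the original one, up to $\delta+\alpha t^\gamma$ and the dilution factor $C$. If $J$ was underestimated, it still controls the FWER.

The bound $\Psi$ plays no part in the procedure. When overlaps make it conservative, Theorem~\ref{th:main} still applies with the actual number of false discoveries. One can also audit $n_R$ rules, each at level $\alpha/n_R$, and report the union of the results. The rules may use different cells, thresholds or numbers of levels. For fixed $C,\gamma,\delta$, this only raises $j_0$ to $O(1+\log(n_R/\alpha))$.

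\section{Discussion}

For Gaussian nulls with weak dependence, the design of a structured test separates into two tasks. The first is to find a rule that makes few errors when the structure is present. The second is to protect against its absence, and Theorem~\ref{th:main} does this in the same way for every rule. No quadrant probability has to be computed and no bound on the number of active cells is needed. Proposition~\ref{prop:lower} and Theorem~\ref{th:exact} show that the remaining costs in $k$, $|A|$ and $s$ belong to the problem and not to the method.

The results have several limitations. The constant $j_0$ does not depend on $N$ or on the rule, but it is large, so the procedure establishes what is possible and is not tuned for use. The covariance must be known, and the cost is negligible only when $\log\kappa$ is small compared with $\log(1/t)$. We do not know whether a cost in $\kappa$ is necessary. In regression our nulls are conditional ones. The marginal nulls that \cite{LGY} test by permuting the response are not covered when the dependence among predictors is unknown. The exact threshold of Theorem~\ref{th:exact} is proved for positive signals only. Finally, we control the false rejection of point nulls, and do not provide confidence statements for the signs or sizes of the discovered effects.

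\end{document}
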